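# The Price of Extrapolation in the Sequential Constraint Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated sequential constraint method (ESCoM-CGD) of Prangprakhon and Nimana solves a strongly monotone variational inequality over the common fixed points of cutters. In their experiments it outperformed the hybrid conjugate gradient method (HCGM). We determine how much slower than HCGM it can be on the same problem, for power-law parameters with step sizes $\beta_n=(n+1)^{-b}$, $0<b<1$. Suppose that the error of HCGM is $O(\beta_n^p)$, where $0<p\le1$. Then the error of ESCoM-CGD is $O(\beta_n^{p/2})$ for metric projections and $O(\beta_n^{p/(4-2p)})$ for firmly nonexpansive operators. Neither exponent can be increased. For subgradient projections, no positive exponent can be guaranteed. The examples for metric and subgradient projections lie in $\mathbb R^4$ and $\mathbb R^2$ and use constant relaxation and a small step multiplier. The firmly nonexpansive example is infinite-dimensional and uses varying relaxation.

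**Keywords:** Cutter · Extrapolation · Hybrid conjugate gradient method · Lower bound · Variational inequality

## 1 Introduction

We compare two methods for the following problem in a real Hilbert space $\mathcal H$.

**Problem 1.** Given cutters $T_1,\dots,T_m$ with $\Omega:=\bigcap_i\operatorname{Fix}T_i\neq\emptyset$, and an $\eta$-strongly monotone, $\kappa$-Lipschitz operator $F$, find the unique $u\in\Omega$ satisfying
$$\langle F(u),z-u\rangle\ge0\qquad\text{for all }z\in\Omega .$$

Write $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. Yamada's *hybrid steepest descent method* [15] alternates a small step along $-F$ with an application of $T$. Iiduka and Yamada [13] added a conjugate gradient direction, which gives the *hybrid conjugate gradient method* (HCGM):
$$d^1=-F(x^1),\qquad x^{n+1}=T(x^n+\mu\beta_nd^n),\qquad d^{n+1}=-F(x^{n+1})+\varphi_{n+1}d^n. \tag{1}$$
They treated gradients $F$ and nonexpansive $T$. We use the name HCGM for (1) in general.

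For the problem of finding any point of $\Omega$, Cegielski and Censor [8] proposed multiplying the displacement $Ty-y$ by
$$\sigma(y):=\frac{\sum_{i=1}^m\langle Ty-S_{i-1}y,\,S_iy-S_{i-1}y\rangle}{\|Ty-y\|^2}\quad(y\notin\Omega),\qquad \sigma(y):=1\quad(y\in\Omega). \tag{2}$$
Prangprakhon and Nimana [14] combined (1) with the version of this extrapolation given in [9]. They proved strong convergence of the resulting method, ESCoM-CGD, under boundedness and demi-closedness assumptions. They gave no rate, but found the method faster than HCGM on random minimum-norm problems with metric projections. This raises the question of whether their theorem can be strengthened to a guarantee that ESCoM-CGD keeps up with HCGM.

The closest results that we know of are the following.

- For the feasibility problem, Bargetz, Kolobov, Reich and Zalas [1] proved linear rates for extrapolated methods under regularity assumptions.
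- Bauschke, Deutsch, Hundal and Park [5] showed that line-search acceleration of cyclic projections is faster for two subspaces, but need not be faster for more.
- For best approximation, Barros, Guigues, Behling and Santos [2] derived norm-error rates for Halpern-type iterations from a Hölder error bound.

None of these compares the two methods on a given variational inequality.

We say that a sequence has **order $p$** if $\|x^n-u\|=O(\beta_n^p)$, where $\beta_n$ is the step size used to generate it. Our contribution is the exact order that ESCoM-CGD inherits from HCGM, under the power-law assumption (P) below. It is summarized in Table 1. The upper bounds assume neither an error bound nor boundedness of $\{F(x^n)\}$.

**Table 1.** Best order guaranteed for ESCoM-CGD under (P) when HCGM has order $p\in(0,1]$.

| Constraint operators | Guaranteed order | Upper bound | Example |
|---|---|---|---|
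| metric projections | $p/2$ | Theorem 1(i) | Theorem 2 (constant $\lambda_n$) |
| firmly nonexpansive | $p/(4-2p)$ | Theorem 1(ii) | Theorem 3 (varying $\lambda_n$); Theorem 2 if $p=1$ |
| subgradient projections and a box | no positive order | – | Theorem 4 (constant $\lambda_n$) |

Theorems 2 and 4 cover the parameters tuned in [14]. They are asymptotic statements about specially constructed problems, so they do not conflict with the experiments reported there.

Section 2 contains the tools, and Section 3 proves the upper bounds. Section 4 shows that they are sharp. Section 5 treats functional constraints, and Section 6 concludes.

## 2 Preliminaries

An operator $U$ with a fixed point is a *cutter* if $\langle x-Ux,z-Ux\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. Equivalently,
$$\|Ux-z\|^2\le\|x-z\|^2-\|Ux-x\|^2. \tag{3}$$
It is *firmly nonexpansive* if $\langle Ux-Uy,x-y\rangle\ge\|Ux-Uy\|^2$ for all $x,y$. Such operators include the metric projections, and they are cutters when they have a fixed point. The class is closed under convex combinations and under $U\mapsto Id-U$. In Problem 1 we have $\operatorname{Fix}T=\Omega$. See [3, 7] for these facts.

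The letters $c,C$ denote positive constants that may change from line to line. We write $\asymp$ for equality up to such constants, and $t_\pm:=\max\{\pm t,0\}$. Throughout, parameters satisfy:

**(P)** $\beta_n=(n+1)^{-b}$ with $0<b<1$; either $\varphi_n=(n+1)^{-a}$ with $a>0$, or $\varphi_n\equiv0$; $\mu\in(0,2\eta/\kappa^2)$; and the relaxation parameters satisfy $\lambda_n\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$.

Define
$$s_1:=1,\qquad s_{n+1}:=1+\varphi_{n+1}s_n,\qquad \gamma_n:=\mu\beta_ns_n,\qquad \pi_n:=1-1/s_n .$$
Then $s_n\to1$, $\pi_n\to0$ and $\pi_*:=\sup_n\pi_n<1$. The identity
$$s_{n+1}-s_n=\varphi_{n+1}(s_n-s_{n-1})+(\varphi_{n+1}-\varphi_n)s_{n-1}$$
gives $s_{n+1}-s_n=o(1/n)$. Hence $\gamma_n\asymp\beta_n$ and
$$\gamma_{n+1}/\gamma_n=1-b/n+o(1/n)=1-o(\gamma_n). \tag{4}$$
In particular, $\gamma_n$ is eventually decreasing.

For any sequence of scalars or vectors, a bar denotes the running average
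$$\bar q_1:=q_1,\qquad \bar q_n:=(1-\pi_n)q_n+\pi_n\bar q_{n-1}.$$
The weight of $q_k$ in $\bar q_n$ is at most $\pi_*^{n-k}$. Also, $\bar q_n-q_n=\pi_n(\bar q_{n-1}-q_n)$ and $\gamma_k/\gamma_n\le C(1+n-k)^b$ for $k\le n$. For fixed $\rho>0$ and small $\vartheta>0$, we therefore have, uniformly in $n$,
$$\|q_k\|\le M\gamma_k^\rho\ \ (k\le n)\quad\Longrightarrow\quad\|\bar q_n-q_n\|\le C\pi_nM\gamma_n^\rho, \tag{5}$$
$$q_k>0,\ \ |q_{k+1}/q_k-1|\le\vartheta\ \ (k<n)\quad\Longrightarrow\quad\bar q_n/q_n=1+O(\vartheta). \tag{6}$$

We need a variant of Chung's lemma [10].

**Lemma 1.** *Let $c,\rho>0$, $K\ge0$ and $0\le h_n\to0$. Let $a_n\ge0$ be a finite or infinite sequence, and put $M_n:=\max_{k\le n}a_k/\gamma_k^\rho$. If*
$$a_{n+1}\le(1-c\gamma_n)a_n+\gamma_n^{1+\rho}(K+h_nM_n)\qquad(n\ge n_0),$$
*then $\sup_nM_n\le C(K+M_{n_0})$, where $C$ is independent of $K$ and $\{a_n\}$.*

*Proof.* By (4), there is an index $n_1\ge n_0$, independent of $K$ and $\{a_n\}$, beyond which
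$$a_{n+1}/\gamma_{n+1}^\rho\le(1-c\gamma_n/2)M_n+2K\gamma_n\le\max\{M_n,4K/c\}.$$
Each step between $n_0$ and $n_1$ multiplies $K+M_n$ by at most a fixed factor. ∎

Put
$$A:=Id-T,\quad v_i(y):=S_iy-S_{i-1}y,\quad G(y):=\langle Ay,y-u\rangle,\quad E(y):=\langle F(u),u-y\rangle .$$
The next estimates are essentially those of [8].

**Lemma 2.** *For every $y\in\mathcal H$,*
$$\sum_i\|v_i(y)\|^2+\|Ay\|^2=2\sigma(y)\|Ay\|^2\le2G(y)\le(m+1)\big(\|y-u\|^2-\|Ty-u\|^2\big). \tag{7}$$
*If $\lambda\in[\varepsilon,2-\varepsilon]$, $x^+:=T_m(y-\lambda\sigma(y)Ay)$ and $\varepsilon_0:=\varepsilon^2/16$, then*
$$\|x^+-u\|^2\le\|y-u\|^2-\varepsilon_0\big(G(y)+\|x^+-y\|^2\big). \tag{8}$$

*Proof.* The numerator in (2) is $\sum_i\langle v_i+\dots+v_m,v_i\rangle$, which gives the equality in (7). By (3),
$$\sum_i\|v_i\|^2\le\|y-u\|^2-\|Ty-u\|^2=2G(y)-\|Ay\|^2 .$$
Together with $\|Ay\|^2\le m\sum_i\|v_i\|^2$, this proves both inequalities in (7).

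Let $z:=y-\lambda\sigma Ay$. From $\sigma\|Ay\|^2\le G$ we obtain
$$\|z-u\|^2\le\|y-u\|^2-\varepsilon^2\sigma G,\qquad \|z-y\|^2\le4\sigma G.$$
Since $\sigma\ge1/2$, we have $\sigma G\ge G/4+\|z-y\|^2/8$. Applying (3) to $T_m$ at $z$ gives (8). ∎

## 3 Algorithm and Comparison Results

We first recall the method of [14].

> **Algorithm 1: ESCoM-CGD**
>
> **Initialization.** Take $x^1\in\mathcal H$ and $d^1:=-F(x^1)$.
>
> **Step 1.** Set $y^n:=x^n+\mu\beta_nd^n$ and evaluate $\sigma(y^n)$ by (2).
>
> **Step 2.** Set $x^{n+1}:=T_m\big(y^n-\lambda_n\sigma(y^n)Ay^n\big)$ and $d^{n+1}:=-F(x^{n+1})+\varphi_{n+1}d^n$.

In both Algorithm 1 and HCGM, $g^n:=-d^n/s_n$ is the running average of $\{F(x^k)\}$. The constraint operators are thus applied at $y^n=x^n-\gamma_ng^n$.

**Lemma 3.** *For Algorithm 1, put $\Delta^n:=g^n-F(x^n)$ and $V_n:=\|x^n-u\|^2+\|\Delta^n\|^2$. For all large $n$,*
$$V_{n+1}\le(1-\eta\gamma_n)V_n+2\gamma_nE(y^n)-\varepsilon_0G(y^n)+C\gamma_n^2 .$$

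*Proof.* We have $\|g^n\|^2\le C(1+V_n)$ and $E(x^n)\le E(y^n)+\gamma_n\|F(u)\|\|g^n\|$. Expand $\|y^n-u\|^2$, and use strong monotonicity and the inequality
$$2\gamma_n\|\Delta^n\|\|x^n-u\|\le\tfrac14\|\Delta^n\|^2+4\gamma_n^2V_n.$$
This gives
$$\|y^n-u\|^2\le(1-2\eta\gamma_n)\|x^n-u\|^2+\tfrac14\|\Delta^n\|^2+2\gamma_nE(y^n)+C\gamma_n^2(1+V_n).$$
Next, $\Delta^{n+1}=\pi_{n+1}\big(\Delta^n+F(x^n)-F(x^{n+1})\big)$, so
$$\|\Delta^{n+1}\|^2\le3\pi_{n+1}^2\big(\|\Delta^n\|^2+\kappa^2\|x^{n+1}-y^n\|^2+\kappa^2\gamma_n^2\|g^n\|^2\big).$$
Combine these two estimates with (8), and use $\pi_n\to0$ and $\gamma_n\to0$. ∎

The key step is that one fast run of HCGM yields an inequality valid at every point of the space.

**Lemma 4.** *Suppose that some sequence generated by HCGM has order $p\in(0,1]$. Take $\nu:=1$ if the $T_i$ are metric projections, or $\nu:=2-p$ if $T$ is nonexpansive. Then there are $K,t_0>0$ such that*
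$$E(y)\le K\big(t^p(1+\|y-u\|)+t^{-\nu}G(y)\big)\qquad(y\in\mathcal H,\ 0<t\le t_0). \tag{9}$$

*Proof.* In this proof, $x^k,y^k,g^k,\gamma_k$ refer to the HCGM run. By (4), it suffices to treat $t=\gamma_n$ with $n$ large.

Let $W$ consist of the $\lceil1/t\rceil$ consecutive indices starting at $n$. As $|W|=o(n)$, we have $\Gamma:=\sum_{k\in W}\gamma_k\to1$. By (5), the vectors $g^k-F(u)$ and $y^k-u$ are $O(t^p)$ on $W$. Moreover,
$$Ay^k=x^k-x^{k+1}-\gamma_kg^k,\qquad \|y^k-u\|^2\le\|x^k-u\|^2+O(t^{1+p}).$$
Telescoping and the last inequality in (7) give
$$\sum_{k\in W}Ay^k=-\Gamma F(u)+O(t^p),\qquad\sum_{k\in W}G(y^k)=O(t^p). \tag{10}$$

**Case 1: the $T_i$ are metric projections.** Since $S_iy$ belongs to the $i$th set, we have $\langle-v_i(y^k),S_iy-S_iy^k\rangle\le0$. Therefore
$$\langle Ay^k,y-u\rangle\le\sum_i\langle-v_i(y^k),y-S_iy\rangle+\sum_i\langle-v_i(y^k),S_iy^k-u\rangle .$$
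By (7), the first sum is at most
$$\Big(\sum_i\|v_i(y^k)\|\Big)\Big(\sum_i\|v_i(y)\|\Big)\le m\big(G(y^k)+G(y)\big).$$
The second sum equals $G(y^k)-\sigma(y^k)\|Ay^k\|^2\le G(y^k)$. Summing over $W$ and using (10) proves (9) with $\nu=1$.

**Case 2: $T$ is nonexpansive.** Then $A$ is monotone, so
$$\langle Ay^k,y-u\rangle\le G(y^k)+G(y)-\langle Ay,y^k-u\rangle\le G(y^k)+G(y)+Ct^p\sqrt{G(y)}.$$
Sum over $W$ and use (10). The inequalities $t^{p-1}\sqrt G\le t^p+t^{p-2}G$ and $t^{-1}\le t^{p-2}$ then give (9) with $\nu=2-p$. ∎

**Theorem 1.** *Suppose that HCGM has order $p\in(0,1]$ for some starting point and some parameters satisfying (P). Then, for every starting point and all parameters satisfying (P), ESCoM-CGD has*

*(i) order $p/2$, if the $T_i$ are metric projections;*

*(ii) order $p/(4-2p)$, if $T$ is nonexpansive, and in particular if the $T_i$ are firmly nonexpansive.*

*Proof.* Insert (9), with $t=(2K\gamma_n/\varepsilon_0)^{1/\nu}$, into Lemma 3. The terms containing $G$ cancel. Since $1+\|y^n-u\|\le C(1+V_n)$ and $p/\nu\le1$, we obtain
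$$V_{n+1}\le(1-\eta\gamma_n/2)V_n+C\gamma_n^{1+p/\nu}$$
for large $n$. Lemma 1 gives $V_n=O(\gamma_n^{p/\nu})$. ∎

**Remark 1.** A Hölder error bound $\operatorname{dist}(y,\Omega)\le C\|Ay\|^p$ also implies (9) with $\nu=2-p$. The exponent in (ii) is therefore the one that an error-bound analysis produces; compare [2]. Here it follows from the speed of a single run of HCGM.

## 4 Sharpness Results

All our examples are best approximation problems: $F=Id-e$ for a fixed vector $e$, so $\eta=\kappa=1$.

When $T$ is nonexpansive, let $z_t$ be the unique solution of
$$z_t=(1-t)Tz_t+te,\qquad 0<t\le1/2.$$
This is Browder's path [6]. Comparing an explicit iteration with it goes back to Halpern [11].

**Lemma 5.** *Suppose that $z_t\to u$ as $t\to0$, and that the length $L(t)$ of the path over $(0,t]$ is $O(t^p)$. Then HCGM has order $p$ for every starting point and all parameters satisfying (P).*

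*Proof.* HCGM satisfies
$$y^{n+1}=(1-\gamma_{n+1})Ty^n+\gamma_{n+1}e-\gamma_{n+1}(\bar x^{n+1}-x^{n+1}).$$
For large $n$, put $a_n:=\|y^n-z_{\gamma_n}\|+L(\gamma_n)$. For the earlier indices, including $n=1$, put $a_n:=\|x^1-u\|+\|x^{n+1}-u\|$.

Then $\|x^{n+1}-u\|\le a_n$ for all $n$, and $\|y^n-z_{\gamma_{n+1}}\|\le a_n-L(\gamma_{n+1})$ for large $n$. With $M_n:=\max_{k\le n}a_k/\gamma_k^p$, estimate (5) yields
$$a_{n+1}\le(1-\gamma_{n+1})a_n+\gamma_{n+1}L(\gamma_{n+1})+C\pi_{n+1}M_n\gamma_n^{1+p}.$$
Now apply Lemma 1. ∎

### 4.1 Metric projections

For constant relaxation $\lambda_n\equiv\lambda$, we impose
$$\sup_n\gamma_n\le\tfrac1{40}\min\{\lambda,2-\lambda\}. \tag{S}$$
This holds whenever $\mu\le(1-\varphi_2)\min\{\lambda,2-\lambda\}/40$. In particular, it holds for the values $a=0.1$, $b=0.01$, $\mu=10^{-4}$, $\lambda=1.2$ selected in [14].

The following scalar recursion will describe one coordinate of the iterates.

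**Lemma 6.** *Let $p\in(0,1]$, $Q\ge1$ and $\vartheta>0$. For every sufficiently small $\delta>0$ there is $L$ with the following property. If $|r_1-1|\le\delta$ and*
$$r_{k+1}=r_k+\gamma_k(1-\bar r_k)-\delta^2\omega_kr_k^{1/p},\qquad\omega_k\in[1/Q,Q], \tag{11}$$
*for all $k<n$, then*
$$\gamma_n^p/L\le r_n\le\min\{2,L\gamma_n^p\},\qquad\gamma_n|1-\bar r_n|+\delta^2Qr_n^{1/p}\le\vartheta r_n. \tag{12}$$

*Proof.* Decrease $\vartheta$ so that $\vartheta\le1/4$ and the error term in (6) is at most $1/4$. Choose $N$ such that, for $n\ge N$,
$$\gamma_{n+1}\le\gamma_n\le\vartheta/16,\qquad(1-\gamma_n)\gamma_n^p\le\gamma_{n+1}^p.$$
As $\delta\to0$, the terms $r_1,\dots,r_N$ tend to $1$ uniformly in the $\omega_k$. Thus (12) holds for $n\le N$ if $\delta$ is small and $L$ is large. We also require $\delta^2(L/2)^{1/p}\ge3Q$ and $L\ge4$.

Put $h_n:=(\gamma_n/\gamma_N)^p$. We prove by induction that
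$$h_n/4\le r_n\le\min\{2,L\gamma_n^p\}\qquad(n\ge N).$$
These bounds give $|1-\bar r_n|\le1$ and $\gamma_n\le\gamma_Nh_n\le\vartheta r_n/4$. For small $\delta$, they therefore imply the second part of (12). In particular, $|r_{n+1}-r_n|\le r_n/4$, and $|\bar r_n-r_n|\le r_n/4$ by (6). The three bounds propagate as follows.

- If $r_n\ge h_n/2$, then $r_{n+1}\ge h_{n+1}/4$. Otherwise $\bar r_n\le5/8$ and $\delta^2Qr_n^{1/p}\le\delta^2Q\gamma_n/\gamma_N\le\gamma_n/4$, so $r_{n+1}\ge r_n$.
- If $r_n\ge3/2$, then $\bar r_n>1$ and $r_{n+1}\le r_n$. Otherwise $r_{n+1}<2$.
- If $r_n\ge L\gamma_n^p/2$, then $r_{n+1}\le r_n-2\gamma_n\le(1-\gamma_n)r_n$. Otherwise $r_{n+1}\le\frac58L\gamma_n^p$. In both cases $r_{n+1}\le L\gamma_{n+1}^p$. ∎

**Theorem 2.** *Fix parameters satisfying (P) and (S), with $\lambda_n\equiv\lambda\in(0,2)$. Let either*
$$0<p<1,\ \ \rho=p/2,\qquad\text{or}\qquad p=1,\ \ 1/2<\rho<1.$$
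*There are a closed convex set $C_1\subset\mathbb R^4$ and a hyperplane $C_2$ such that, for $T_i=\operatorname{proj}_{C_i}$ and $F=Id-(1,0,0,0)$:*

*(i) HCGM has order $p$ from every starting point;*

*(ii) ESCoM-CGD satisfies $\|x^n-u\|\asymp\beta_n^\rho$ for every $x^1$ in a nonempty relatively open subset of $C_2$.*

*When $p=1$, Slater's condition $C_2\cap\operatorname{int}C_1\ne\emptyset$ holds.*

The set $C_1$ will be a narrow valley. HCGM follows its floor, whereas the extrapolated step jumps from wall to wall. The walls are slightly twisted, so every jump also pushes the iterate sideways.

For a convex set and an affine subspace, the extrapolated step is that of [4] and has the form of a Polyak step. Zigzag orbits also give worst cases for the Polyak step on quadratics [12], where they are unstable. Ours persist on an open set.

*Proof.* **Step 1: the sets.** If $p<1$, put $\chi:=0$ and $q:=(1+1/p)/2$. If $p=1$, put $\chi:=1$ and $q:=\rho+1/2$. In both cases $q>1$, and $\Phi(r):=\chi r+r_+^q/q$ satisfies
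$$\Phi(r)\Phi'(r)\asymp r^{1/p},\qquad\Phi(r)r^{q-1/2}\asymp r^{(1+\rho)/p}\qquad(0<r\le2). \tag{13}$$
For small $\delta,\alpha>0$, define the finite convex functions
$$\psi(r,\xi):=\chi r+\max_{\tau\ge0}\big\{\tau^{q-1}r-(1-1/q)\tau^q-\alpha\tau^{q-1/2}\xi\big\},$$
$$f(r,\xi,\zeta):=\max\{\delta\Phi(r),\ |\zeta|+\delta\psi(r,\xi)\}.$$
Then $\psi(r,0)=\Phi(r)$. For $r>0$, the maximizer $\tau$ is unique and positive, and
$$r-\tau=\alpha\,\frac{q-1/2}{q-1}\,\xi\sqrt\tau,\qquad\nabla\psi(r,\xi)=\big(\Phi'(\tau),-\alpha\tau^{q-1/2}\big). \tag{14}$$

Let $C_1$ be the epigraph of $\delta f$, and let $C_2:=\mathbb R^3\times\{0\}$, which we identify with $\mathbb R^3$. The set $\Omega=\{f\le0\}$ contains $0$ and lies in $\{r\le0\}$, so $u=0$. If $p=1$, then $f(-1,0,0)<0$, which gives Slater's condition.

Let $y\in C_2$ with $f(y)>0$. Its projection onto $C_1$ is $(y',\delta f(y'))$, where $y'=Ty$ is characterized by
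$$f(y')>0,\qquad y-y'=\delta^2f(y')v,\qquad v\in\partial f(y').$$
By (7), $\sigma(y)=1+\delta^{-2}\|v\|^{-2}$. Step 2 of Algorithm 1 therefore produces
$$x^+=y-\lambda f(y')\big(\delta^2+\|v\|^{-2}\big)v. \tag{15}$$

**Step 2: HCGM.** For $r>0$ we have $(\delta\Phi'(r),0,0)\in\partial f(r,0,0)$. Hence $T$ maps
$$\big(r+\delta^4\Phi(r)\Phi'(r),0,0\big)\quad\text{to}\quad(r,0,0).$$
The first of these points is $z_t$ when $\delta^4\Phi(r)\Phi'(r)=t(1-r)$. The solution $r\in(0,1)$ increases with $t$ and is $O(t^p)$. The path thus moves monotonically along a ray and has length $O(t^p)$. Lemma 5 gives (i).

**Step 3: the zigzag persists.** For ESCoM-CGD started in $C_2$, write
$$x^n=(r_n,\xi_n,\zeta_n),\qquad J:=\frac{\lambda}{2-\lambda},\qquad\ell_n:=\delta\Phi(r_n),\qquad Z_n:=\frac{|\zeta_n|}{J\ell_n}.$$
Start with $|r_1-1|<\delta$, $|\xi_1|<\alpha$ and $|Z_1-1|<1/2$. We show by induction that, for every $k$, we have $|Z_k-1|\le1/2$, the recursion (11), and
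$$\xi_{k+1}=\xi_k-\gamma_k\bar\xi_k+\alpha\delta^2\omega'_kr_k^{(1+\rho)/p},\qquad\omega'_k\in[1/Q,Q]. \tag{16}$$
Here $Q$ depends only on $p,\rho,\lambda$. In this step, $o(1)$ denotes a quantity made uniformly small by choosing first $\vartheta$ in Lemma 6, then $\delta$, and then $\alpha$ small enough.

Assume the two recursions for $k<n$ and the bound on $Z_k$ for $k\le n$. Then (12) holds up to index $n$. Applying (5) and Lemma 1 to (16) gives
$$|\xi_k|\le C(\delta)\,\alpha\gamma_k^\rho\qquad(k\le n). \tag{17}$$
Since $\rho\ge p/2$, a small $\alpha$ ensures $|\xi_n|,|\bar\xi_n|\le\sqrt{r_n}$. By (6), $|\bar\zeta_n|\le\frac32J\bar\ell_n\le2J\ell_n$. Consequently,
$$y^n=\big(r_n(1+o(1)),\ O(\sqrt{r_n}),\ \zeta'\big),$$
where $Z':=|\zeta'|/(J\ell_n)$ satisfies $|Z'-Z_n|\le2\gamma_n$. In particular, $Z'\in[1/4,7/4]$.

At any point whose first two coordinates have this form, (14) gives $\tau=r_n(1+o(1))$. At such a point, both $\delta\psi$ and $\delta\Phi$ equal $\ell_n(1+o(1))$. For $y':=Ty^n$ it follows that
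$$\|y'-y^n\|\le\operatorname{dist}(y^n,C_1)\le\delta f(y^n)=o(\ell_n).$$
So $y'$ has the same form, with third coordinate $\zeta'+o(\ell_n)$. The second term in the definition of $f$ is therefore strictly larger at $y'$, and (15) reads
$$x^{n+1}=y^n-\Lambda_n\big(\delta\Phi'(\tau),\,-\alpha\delta\tau^{q-1/2},\,\operatorname{sgn}\zeta'\big),\qquad\Lambda_n=\lambda(JZ'+1)\ell_n(1+o(1)).$$

By (13), the first two coordinates give (11) and (16) for $k=n$. Since $\ell_{n+1}/\ell_n=1+o(1)$, the third gives
$$Z_{n+1}=1+(\lambda-1)(Z'-1)+o(1).$$
With $l:=\min\{\lambda,2-\lambda\}$, condition (S) yields
$$|\lambda-1|\,|Z'-1|\le(1-l)(1/2+l/20)\le1/2-9l/20.$$
This closes the induction.

**Step 4: the sideways drift.** By (17) and (5), $\bar\xi_n-\xi_n=o(\gamma_n^\rho)$ as $n\to\infty$. Thus (12) and (16) give
$$\xi_{n+1}\ge(1-\gamma_n)\xi_n+c\gamma_n^{1+\rho}$$
for large $n$. With the same $c$, it follows that
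$$c\gamma_{n+1}^\rho-\xi_{n+1}\le(1-\gamma_n)(c\gamma_n^\rho-\xi_n).$$
The product $\prod_{k\le n}(1-\gamma_k)$ decays faster than every power of $n$. Hence $\xi_n\ge c\gamma_n^\rho/2$ eventually. Finally, $r_n$ and $\zeta_n$ are $O(\gamma_n^p)$, and $p>\rho$. Together with (17), this proves (ii). ∎

**Remark 2.** For $p<1$, the same problem also shows that extrapolation can help. Take $\lambda=1$, $\varphi_n\equiv0$ and $x^1=(r_1,0,0)$ with $0<r_1<1$. By (15), the iterates stay on the axis and $0<r_{n+1}\le(1-1/q)(r_n+\gamma_n)$. So ESCoM-CGD has order $1$ from these points and exact order $p/2$ from a relatively open set. By Theorem 1(i), HCGM has no order above $p$ from any point.

### 4.2 Firmly nonexpansive operators

The further loss in Theorem 1(ii) comes from fluctuations of the factor $\lambda_n\sigma(y^n)$, which can resonate with a slow rotation. In our example $\sigma\equiv1$, and $\lambda_n$ supplies the fluctuations.

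**Theorem 3.** *Let $0<p<1$, and fix $\beta_n,\varphi_n,\mu$ as in (P). There are a firmly nonexpansive operator $T_1$ on $\ell^2$, a vector $e$, and a sequence $\lambda_n\in[3/4,3/2]$ such that, for $m=2$, $T_2=Id$ and $F=Id-e$:*

*(i) HCGM has order $p$ from every starting point;*

*(ii) from no starting point does ESCoM-CGD have an order greater than $p/(4-2p)$.*

*Proof.* **Step 1: the operator.** For each sufficiently large $k$, put
$$N_k:=2^{2^k},\qquad\gamma:=\gamma_{N_k},\qquad R:=\gamma^{p/(2-p)},\qquad\theta:=\gamma^{(1-p)/(2-p)},\qquad\omega:=\tfrac12(1-\mathrm e^{i\theta}).$$
Then $\theta^2R=\gamma$ and $R^{1-p}=\theta^p$. On $\mathbb C\times\mathbb R$, with coordinates $(w,\xi)$, let $B^{(k)}:=(B_1+B_2+B_3)/3$, where
$$B_1(w,\xi):=(\omega w,0),\qquad B_2:=Id-\operatorname{proj}_{\{|w|\le100R\}},$$
$$B_3:=\theta^2\big(Id-\operatorname{proj}_{\{\operatorname{Im}w+\sqrt R\,\xi\ge0\}}\big).$$
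These maps are firmly nonexpansive and vanish at $0$. On the Hilbert direct sum of the blocks, define
$$Ax:=\big(2^{-k}B^{(k)}(2^kx_k)\big)_k,\qquad T_1:=Id-A,\qquad e:=\big(2^{-k}(1,0)\big)_k .$$
Then $T_1$ is firmly nonexpansive. In each block, $\langle B^{(k)}x,x\rangle\ge|\omega w|^2/3$. Every fixed point of $T_1$ is therefore orthogonal to $e$, and so $u=0$.

**Step 2: HCGM.** Put $\tau:=t/(1-t)$. The $k$th block of $z_t$, multiplied by $2^k$, is the solution of $B^{(k)}z=\tau((1,0)-z)$. We claim that it is $(w,0)$, where
$$w\Big(1+\frac{\omega+h(|w|)}{3\tau}\Big)=1,\qquad h(s):=(1-100R/s)_+ .$$
The modulus of the left side increases with $|w|$ and decreases with $\tau$. The equation thus has a unique solution, and $|w|$ increases with $t$. Moreover, $\arg w=-\arg(3\tau+h+\omega)$ is monotone in $t$ and lies in $(0,\pi/2)$. Hence $B_3(w,0)=0$, which proves the claim.

By these monotonicity properties, the length of the block's path over $(0,t]$ is at most $3|w|$. Also,
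$$|w|\le\min\{3\tau/|\omega|,\ 100R+3\tau\}\le C\big((t/\theta)^pR^{1-p}+t\big)\le Ct^p$$
uniformly in $k$. Summing with the weights $2^{-k}$ and applying Lemma 5 gives (i).

**Step 3: the relaxation parameters.** Let $L:=\lceil1/\gamma\rceil=o(N_k)$. On the disjoint windows $N_k\le n<N_k+2L$, define
$$\Theta_{N_k}:=0,\qquad\lambda_n:=\big(1+\tfrac13\cos\Theta_n\big)^{-1},\qquad\Theta_{n+1}:=\Theta_n+\lambda_n\theta/6 .$$
Put $\lambda_n:=1$ elsewhere.

Suppose that a run of ESCoM-CGD has order $\rho$ with $p/(4-2p)<\rho<1$. Then $y^n$ and $\bar x^n$ are also $O(\gamma_n^\rho)$. From now on, asymptotics refer to $k\to\infty$ and are uniform on the $k$th window.

Let $(w_n,\xi_n)$ be $2^k$ times the $k$th block of $y^n$. Since $2^k\gamma^\rho=o(\sqrt R)$,
$$|w_n|+|\xi_n|=o(\sqrt R). \tag{18}$$
In particular, $(\operatorname{Im}w_n+\sqrt R\,\xi_n)_-=(\operatorname{Im}w_n)_-+o(R)$. The relation
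$$y^{n+1}=y^n-\lambda_nAy^n+\gamma_{n+1}(e-\bar x^{n+1})$$
therefore gives
$$w_{n+1}=w_n-\frac{\lambda_n}3\Big(\omega w_n+h(|w_n|)w_n-\frac{i\theta^2(\operatorname{Im}w_n)_-}{1+R}\Big)+\gamma(1+o(1)), \tag{19}$$
$$\xi_{n+1}=\xi_n+\frac{\lambda_n\theta^2\sqrt R}{3(1+R)}(\operatorname{Im}w_n)_-+o(\gamma\sqrt R). \tag{20}$$

**Step 4: resonance.** Apart from its last term, (19) is the average of three maps, none of which increases the modulus. The first is multiplication by $1-\lambda_n\omega$, and
$$|1-\lambda_n\omega|^2=1-\lambda_n(2-\lambda_n)\sin^2(\theta/2).$$
Hence $|w_{n+1}|\le(1-\theta^2/40)|w_n|+2\gamma$. On the second half $W$ of the window, this gives
$$|w_n|\le\mathrm e^{-1/(40R)}+80R\le100R.$$
Thus $h$ vanishes on $W$, and (19) becomes
$$w_{n+1}=\mathrm e^{i(\Theta_{n+1}-\Theta_n)}w_n+\gamma(1+o(1))+O(\theta^2|w_n|). \tag{21}$$

During $W$, the phase covers an interval $I$ of length at least $L\theta/8$. By the definition of $\lambda_n$,
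$$\sum_{n\in W}\mathrm e^{-i\Theta_{n+1}}=\frac6\theta\int_I\big(1+\tfrac13\cos\Theta\big)\mathrm e^{-i\Theta}\,d\Theta+O(L\theta)=\frac{|I|}\theta+O\Big(\frac1\theta+L\theta\Big).$$
Since $\gamma/\theta\to0$, the modulus of this sum is at least $(1/8-o(1))/\gamma$. Multiply (21) by $\mathrm e^{-i\Theta_{n+1}}$ and sum over $W$. The boundary terms are $O(R)$, so
$$\theta^2\sum_{n\in W}|w_n|\ge c. \tag{22}$$

**Step 5: the sideways drift.** Let $P:=\lceil32\pi/\theta\rceil$, and suppose that $n,\dots,n+P-1$ lie in $W$. By (21),
$$w_{n+j}=\mathrm e^{i(\Theta_{n+j}-\Theta_n)}w_n+O(\gamma/\theta)\qquad(0\le j<P).$$
Over these indices the phase advances by more than $3\pi$, in steps of at most $\theta/4$. So for at least $1/\theta$ values of $j$, the main term has imaginary part at most $-|w_n|/2$.

Sum over all such $n$, noting that each index is counted at most $P$ times. This gives
$$\sum_{n\in W}(\operatorname{Im}w_n)_-\ge c\sum_{n\in W}|w_n|-O(PR)-O(L\gamma/\theta).$$
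After multiplication by $\theta^2$, both error terms tend to zero. By (22) and (20), $\xi_n$ increases by at least $c\sqrt R$ over $W$. This contradicts (18). ∎

## 5 Problems with Functional Constraints

The *subgradient projection* for a constraint $c_i\le0$ fixes $x$ if $c_i(x)\le0$. Otherwise it maps $x$ to $x-c_i(x)g/\|g\|^2$, where $g\in\partial c_i(x)$. It is a cutter, but need not be nonexpansive.

In [14, Section 4], Algorithm 1 is applied to such operators, followed by the metric projection onto a bounded set. We keep the step size (2); its expanded form in that section is printed without the denominator. Theorem 1 has no counterpart in this setting.

**Theorem 4.** *Fix parameters satisfying (P) and (S), with $\lambda_n\equiv\lambda\in[1,2)$. Let $0<\rho<1$, $q:=(1+1/\rho)/2$ and $\Phi(r):=r_+^q/q$. On $\mathbb R^2$, let $T_1,T_2$ be the subgradient projections for*
$$c_1(r,\zeta):=\delta\Phi(r)+\max\{|\zeta|,\delta\Phi(r)/4\},\qquad c_2(r,\zeta):=|\zeta|.$$
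*Let $T_3:=\operatorname{proj}_{[-3,3]^2}$ and $F:=Id-(1,0)$. For all sufficiently small $\delta>0$:*

*(i) HCGM has order $1$ from every starting point;*

*(ii) ESCoM-CGD satisfies $\|x^n-u\|\asymp\beta_n^\rho$ for every $x^1$ in a nonempty open subset of the box.*

*Proof.* Here $\Omega=[-3,0]\times\{0\}$, so $u=0$. Write $x^n=(r_n,\zeta_n)$ and $y^n=(r',\zeta')$, so that $r'=r_n+\gamma_n(1-\bar r_n)$.

(i) HCGM has $\zeta_n=0$ and $|r_n|\le3$ for $n\ge2$. Hence $\zeta'=-\gamma_n\zeta_1\prod_{k=2}^n\pi_k$ decays faster than every power of $n$. For large $n$ there are three cases.

- If $r'\ge\gamma_n$, then $c_1=\frac54\delta\Phi$ near $y^n$, so $0\le r_{n+1}\le(1-1/q)r'$.
- If $0<r'<\gamma_n$, then $|r_{n+1}|\le\|y^n\|\le2\gamma_n$.
- If $r'\le0$, then $r_{n+1}=\max\{-3,r'\}$.

It follows that $(r_{n+1})_+\le(1-1/q)(r_n)_++C\gamma_n$, and so $(r_n)_+=O(\gamma_n)$. Eventually $\bar r_n\le1/2$, and then
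$$(r_{n+1})_-\le\max\{(r_n)_--\gamma_n/2,\ 2\gamma_n\}.$$
Since $\sum_n\gamma_n=\infty$, the bound $(r_n)_-\le3\gamma_n$ holds at some large index. By (4), it persists from then on.

(ii) Put $\ell_n:=\delta\Phi(r_n)$, $Z_n:=|\zeta_n|/\ell_n$ and $J:=7/(2-\lambda)$. Start with $|r_1-1|<\delta$ and $3/4<Z_1<J$. We show by induction that $Z_n\in[3/4,J]$, and that (11) holds with $p=\rho$ and a constant $Q=Q(\rho,\lambda)$. Here $o(1)$ is made uniformly small by choosing first $\vartheta$ and then $\delta$ small enough.

By the induction hypothesis, Lemma 6, (6) and (S), we have $r'=r_n(1+o(1))$ and
$$Z':=|\zeta'|/\ell_n\in[1/2,\ J+1/4].$$
By symmetry, assume $\zeta'>0$. Then $c_1=\delta\Phi(r)+\zeta$ near $y^n$. Put
$$g:=\delta\Phi'(r')=o(1),\qquad\Lambda:=\frac{c_1(y^n)}{1+g^2}=(Z'+1)\ell_n(1+o(1)).$$
The three displacements are $v_1=-\Lambda(g,1)$, $v_2=(0,\Lambda-\zeta')$ and $v_3=0$. Thus $Ay^n=(\Lambda g,\zeta')$, and (7) gives
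$$\sigma(y^n)=1+\frac{\Lambda(\Lambda-\zeta')}{\Lambda^2g^2+\zeta'^2}=1+\frac{Z'+1}{Z'^2}+o(1).$$

The extrapolated point lies in the box, so it equals $x^{n+1}$. Its first coordinate $r'-\lambda\sigma\Lambda g$ has the form (11), because $\Phi(r)\Phi'(r)=r^{1/\rho}/q$. Its second coordinate gives
$$Z_{n+1}=(\lambda-1)Z'+\lambda+\lambda/Z'+o(1).$$
The main term lies between $1$ and $(\lambda-1)J+25/4=J-3/4$, which closes the induction. Lemma 6 now gives $r_n\asymp\gamma_n^\rho$, and $\zeta_n=O(r_n)$. ∎

## 6 Conclusion

Under (P), the convergence theorem of [14] cannot be strengthened to say that ESCoM-CGD is as fast as HCGM. This already fails for two metric projections in $\mathbb R^4$ under Slater's condition. An order $p\le1$ for HCGM guarantees exactly the order $p/2$ for metric projections and $p/(4-2p)$ for firmly nonexpansive operators. It guarantees no positive order for subgradient projections.

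We have not settled the firmly nonexpansive case when $\lambda_n$ is required to be constant and $p<1$. Theorems 1 and 2 place the best guaranteed order in that case between $p/(4-2p)$ and $p/2$.
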